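\documentclass[letterpaper]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}

\newcommand{\liff}{\leftrightarrow}
\newcommand{\start}{\mathit{start}}
\newcommand{\level}{\mathit{level}}
\newcommand{\Fill}{\mathit{Filling}}
\newcommand{\Drain}{\mathit{Draining}}
\newtheorem{theorem}{Theorem}

\title{A Short Derivation of State Evolution Axioms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hybrid temporal situation calculus describes continuous change by state
evolution axioms. Batusov, De Giacomo, and Soutchanski proved that such an
axiom is equivalent to a set of temporal change axioms together with
explanation closure, provided that each applicable law supplies a value and
that all supplied values agree. In this paper, we give a proof of their
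theorem in a few lines. The premises say that a certain nonempty set is
contained in a singleton, and the state evolution axiom says that it equals
that singleton. The proof keeps the first proviso, does not use the second,
and does not need the contexts of the laws to be mutually exclusive. Finally,
we determine exactly how far the first proviso can be weakened.
\end{abstract}

\section{Introduction}

Describing what stays the same, along with what changes, is a long-standing
concern of the situation calculus (SC). The standard solution, due to
\citet{reiter91,reiter01}, combines effect axioms with explanation closure
\citep[see][]{schubert90} and compiles them into one successor state axiom
per fluent. \citet{bds18,bds19} carry this method over to quantities that vary
between actions. For example, the level of water in a tank rises while the
tank is being filled and falls while it is being drained. The modeller writes
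one law for each of these contexts and assumes that nothing else affects the
level. The result is compiled into a single \emph{state evolution axiom}
(SEA), which gives the level at every moment of a situation.

Theorem~1 of \citet{bds18} justifies this compilation: if every applicable law
supplies a value and the supplied values agree, then the SEA is equivalent to
the premises from which it was built. The original proof first rewrites the
laws so that their contexts exclude each other. It then proceeds in eight
steps, assembling the two directions of the SEA separately.

In this paper we prove the theorem by observing that only one direction needs
attention. When every applicable law supplies a value, the premises are a
restatement of the ``if'' direction of the SEA, and the right-hand side of the
SEA is always satisfied by some value. That value must then be the value of
the fluent, which is the ``only if'' direction. The argument uses no auxiliary
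axioms, no rewriting of the laws, and no earlier results.

Section~\ref{s:bg} fixes the notation. Section~\ref{s:main} contains the proof
and identifies the weakest hypothesis under which the equivalence holds.
Section~\ref{s:example} works through the tank example.
Section~\ref{s:related} relates the argument to earlier ones, and
Section~\ref{s:conclusion} concludes.

\section{Background}\label{s:bg}

\subsection{Situation Calculus}

We need very little of SC. It is a many-sorted classical language with
equality, in which function symbols denote total functions. A situation $s$ is
a history of actions, and the term $\start(s)$ denotes the time at which $s$
begins \citep{reiter01}. A \emph{temporal fluent} is a function symbol
$f(\bar{x},t,s)$ whose arguments are objects $\bar{x}$, a time $t$, and a
situation $s$. Times and the values of temporal fluents are real numbers,
although only our example uses this. Axioms stand for their universal
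closures, and $\mathcal{D}$ denotes a background theory.

\subsection{Temporal Change Axioms}

The following definitions, and the numbering (1)--(5), are those of
\citet{bds18}. The laws for a temporal fluent $f$ are given by $k$
\emph{temporal change axioms} (TCAs)
\begin{align}\label{eq:tca}
\gamma_i(\bar{x},s) \land \delta_i(\bar{x},y,t,s) \to f(\bar{x},t,s)=y
\qquad (1 \leq i \leq k),
\end{align}
where $\gamma_i$, the \emph{context}, and $\delta_i$ have no free variables
other than those displayed. (These formulas are also required to be uniform in
$s$, a syntactic restriction that we shall not use.) With the abbreviations
\begin{align*}
\Phi(\bar{x},y,t,s) &:= \bigvee_{i=1}^{k}
  \big(\gamma_i(\bar{x},s) \land \delta_i(\bar{x},y,t,s)\big), &
\Psi(\bar{x},s) &:= \bigvee_{i=1}^{k} \gamma_i(\bar{x},s),
\end{align*}
the conjunction of the TCAs becomes
\begin{align}\label{eq:nf}
\Phi(\bar{x},y,t,s) \to f(\bar{x},t,s)=y.
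\end{align}
The \emph{consistency condition} says that the supplied values agree:
\begin{align}\label{eq:cons}
\Phi(\bar{x},y,t,s) \land \Phi(\bar{x},y',t,s) \to y=y'.
\end{align}
The \emph{explanation closure axiom} says that $f$ departs from its starting
value only when some law supplies a value:
\begin{align}\label{eq:eca}
f(\bar{x},t,s) \neq f(\bar{x},\start(s),s) \to \exists y\,\Phi(\bar{x},y,t,s).
\end{align}
Lastly, the TCAs are \emph{well-defined} if $\mathcal{D}$ entails
\begin{align}\label{eq:w}
\gamma_i(\bar{x},s) \to \exists y\,\delta_i(\bar{x},y,t,s)
\qquad (1 \leq i \leq k). \tag{W}
\end{align}

\section{State Evolution Axioms}\label{s:main}

\subsection{Deriving the Axiom}

We can now state and prove the theorem of \citet{bds18}. Their statement is
the last sentence below.\footnote{In the main text of their paper, $\Psi$ is
printed once with the additional arguments $y,t$. We follow its definition
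there and the restatement of the theorem in their appendix.}

\begin{theorem}\label{th:main}
Suppose that $\mathcal{D}$ entails \eqref{eq:w}. Then, in every model of
$\mathcal{D}$, the conjunction of \eqref{eq:nf} and \eqref{eq:eca} is
equivalent to the state evolution axiom
\begin{align}\label{eq:sea}
f(\bar{x},t,s)=y \liff \big[\Phi(\bar{x},y,t,s) \lor
\big(y=f(\bar{x},\start(s),s) \land \neg\Psi(\bar{x},s)\big)\big].
\end{align}
In particular, the equivalence holds in the models of $\mathcal{D}$ that
satisfy \eqref{eq:cons}.
\end{theorem}

\begin{proof}
Fix a model of $\mathcal{D}$. It suffices to prove the equivalence for each
choice of values of $\bar{x},t,s$, with $y$ still universally quantified. Fix
such values and omit them from the notation. Put $v=f(\bar{x},t,s)$ and
$u=f(\bar{x},\start(s),s)$, and let
\begin{align*}
A=\{y \mid \Phi(y)\}, \qquad B=\{y \mid y=u \land \neg\Psi\}.
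\end{align*}
Then \eqref{eq:sea} says that $A \cup B=\{v\}$.

By \eqref{eq:w}, $\Psi$ implies $\exists y\,\Phi(y)$, and the converse holds
by the definition of $\Phi$. So the contrapositive of \eqref{eq:eca} is
equivalent to $\neg\Psi \to u=v$, that is, to $B \subseteq \{v\}$. Axiom
\eqref{eq:nf} says that $A \subseteq \{v\}$. Together they say that
$A \cup B \subseteq \{v\}$.

Finally, $A$ is nonempty if $\Psi$ holds, and $B$ is nonempty if it does not.
Hence $A \cup B \subseteq \{v\}$ iff $A \cup B=\{v\}$.
\end{proof}

In words, explanation closure acts as one more law, which supplies the
starting value when no context holds. Once it is included, some value is
always supplied, and the laws force every supplied value to be that of $f$.
Since the model is fixed throughout, it does not matter whether the formulas
$\delta_i$ mention $f$ itself or other temporal fluents.

\subsection{The Role of the Hypotheses}

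The proof has no use for \eqref{eq:cons} because \eqref{eq:nf} already implies
it: two values equal to $f(\bar{x},t,s)$ are equal to each other. In a model
of $\mathcal{D}$ that violates \eqref{eq:cons}, both sides of the equivalence
are false. The modeller still needs the supplied values to agree if the axioms
are to be satisfied, but this is a separate question from their equivalence.

As for \eqref{eq:w}, it entered the proof only through its consequence
\begin{align}\label{eq:e}
\Psi(\bar{x},s) \to \exists y\,\Phi(\bar{x},y,t,s), \tag{E}
\end{align}
which says that if any law applies, then at least one applicable law supplies
a value. This is exactly what the SEA adds to its premises.

\begin{theorem}\label{th:exact}
In every structure, \eqref{eq:sea} is equivalent to the conjunction of
\eqref{eq:nf}, \eqref{eq:eca}, and \eqref{eq:e}. Consequently, for an
arbitrary theory $\mathcal{D}$, the equivalence of Theorem~\ref{th:main} holds
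in all models of $\mathcal{D}$ iff $\mathcal{D}$, \eqref{eq:nf}, and
\eqref{eq:eca} together entail \eqref{eq:e}.
\end{theorem}

\begin{proof}
In a structure that satisfies \eqref{eq:e}, the proof of
Theorem~\ref{th:main} applies. In any other structure, there are values of
$\bar{x},t,s$ for which $\Psi$ holds and $A$ is empty. Then $B$ is empty as
well, so \eqref{eq:sea} fails. This proves the first claim. It follows that
the equivalence of Theorem~\ref{th:main} fails in precisely those structures
that satisfy \eqref{eq:nf} and \eqref{eq:eca} but not \eqref{eq:e}, which
gives the second claim.
\end{proof}

\section{An Example}\label{s:example}

Let $\level(t,s)$ be the level of water in a tank. Write $u$ for
$\level(\start(s),s)$ and $\tau$ for $t-\start(s)$, and take the two
well-defined TCAs
\begin{align*}
\Fill(s) \land y=u+2\tau &\to \level(t,s)=y,\\
\Drain(s) \land y=u-\tau &\to \level(t,s)=y.
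\end{align*}
The sets from the proof of Theorem~\ref{th:main} are as follows.
\begin{center}
\begin{tabular}{lcc}
\toprule
Contexts that hold in $s$ & $A$ & $B$\\
\midrule
neither & $\emptyset$ & $\{u\}$\\
$\Fill$ only & $\{u+2\tau\}$ & $\emptyset$\\
$\Drain$ only & $\{u-\tau\}$ & $\emptyset$\\
both & $\{u+2\tau,\ u-\tau\}$ & $\emptyset$\\
\bottomrule
\end{tabular}
\end{center}
In the first three rows, $A \cup B$ has one element, and the premises and the
SEA both say that it is the level. In the last row, for $\tau \neq 0$, there
are two elements, and the premises and the SEA are both false.

Suppose now that, to avoid negative levels, we replace $y=u-\tau$ in the
second law by $y=u-\tau \land y \geq 0$. Consider a structure in which, in
every situation, only $\Drain$ holds, and the level is $1-\tau$ for
$\tau \leq 1$ and $1$ for $\tau>1$. Here $u=1$. For $\tau \leq 1$ the level is
the one supplied value, and for $\tau>1$ no value is supplied and the level
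equals $u$. Thus \eqref{eq:nf} and \eqref{eq:eca} hold. However,
$A \cup B=\emptyset$ for $\tau>1$, so \eqref{eq:sea} fails. Therefore
\eqref{eq:w}, unlike \eqref{eq:cons}, cannot simply be deleted from the
theorem.

The natural repair is a third law, for the empty tank:
\begin{align*}
\Drain(s) \land (y=0 \land u-\tau<0) \to \level(t,s)=y.
\end{align*}
In a situation where the tank is draining, neither of the two draining laws
satisfies \eqref{eq:w} at all times. At each time one of them supplies a
value, however, so \eqref{eq:e} holds. By Theorem~\ref{th:exact}, the SEA for
the three laws is equivalent to its premises.

\section{Comparison with Previous Approaches}\label{s:related}

The only earlier proof of the theorem that we know of is in the appendix of
\citet{bds18}. Among later works, \citet{bs21} restate the theorem and cite
its proof, and \citet{kmz26} adopt the SEA as given, with mutually exclusive
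contexts.

The original proof resembles Reiter's (\citeyear{reiter91}) treatment of
relational fluents, with a positive and a negative change axiom and an
explanation closure axiom for each. It begins with a lemma that makes the
contexts mutually exclusive by repeatedly splitting pairs of TCAs. Step~I
derives a negative change axiom, and Step~II derives two reformulations of
\eqref{eq:eca}. Steps III--VII combine these into the two directions of an
intermediate biconditional, whose persistence condition is
$\neg\exists z\,(\Phi(\bar{x},z,t,s) \land y \neq z)$. Step~VIII replaces that
condition by $\neg\Psi$, through a case analysis that invokes the lemma.
Condition \eqref{eq:cons} is assumed in the lemma and in Steps I, II, VI, and
VIII.

For a relational fluent, the negative axiom carries information, since
sufficient conditions for truth do not say when the fluent is false. For a
functional fluent, naming one value rules out all the others. This is why our
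proof can do without the negative axiom, the two reformulations, and the
intermediate biconditional. It can also do without the lemma, because it never
asks which law supplied a value. What remains is the equivalence of $\Psi$
with $\exists y\,\Phi$, one contraposition, and the nonemptiness of
$A \cup B$.

The ingredients are familiar. It is folklore that a total relation contained
in the graph of a function is that graph. Passing from a list of sufficient
conditions to a biconditional is the completion of \citet{clark78}; in the
present setting, once persistence is on the list, completion adds nothing.
\citet{bds18} themselves write persistence as a sufficient condition, both in
their Step~III and in their axioms for the initial value of a fluent after an
action. Closest to our argument is a remark of \citet[Section~3]{bs21} about
their translation of PDDL+. They construct a TCA in which exactly one context
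always holds, and note that turning its implication into a biconditional
yields the SEA. Our contribution is to show that the same move, applied to
\eqref{eq:nf} and \eqref{eq:eca} together, proves the general theorem.

\section{Conclusion}\label{s:conclusion}

For well-defined temporal change axioms, we have reduced the derivation of
state evolution axioms to the fact that a singleton has only one nonempty
subset. The same argument shows that, without any hypothesis, the SEA amounts
to its premises together with the existence condition \eqref{eq:e}.

Our results concern the equivalence of the two axiomatizations. The further
results of \citet{bds18} on relative satisfiability and regression involve
additional consistency and stratification conditions on the whole action
theory, and we have not examined whether those can be relaxed.

\end{document}
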